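# The Exact Fortet-Mourier Discretization Error of Moment Ambiguity Sets with Applications in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well a moment ambiguity set can be approximated, in the Fortet-Mourier (FM) metric, by its own members with $N$ atoms, and where these atoms should be placed. For arbitrary measurable moment conditions, we first give a pointwise criterion that is necessary and sufficient for the error to vanish. We then determine the exact asymptotics for all semialgebraic moment conditions, without a Slater condition, a bounded support or continuous moment functions. Either the error stays bounded away from zero, or it is asymptotic to a constant times $N^{-1/d}$, where $d$ is the dimension of the effective support. The constant is the value of a finite dimensional convex program, multiplied by Zador's constant when each distribution chooses its own atoms, and by the covering constant when one grid serves all distributions. The solution of the program gives the limiting density of every asymptotically optimal grid. Finally, we apply the results to scenario approximations of distributionally robust problems and obtain closed formulas for mean-covariance sets.

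**Keywords:** Fortet-Mourier metric; moment ambiguity set; discrete approximation; optimal quantization; distributionally robust optimization

**MSC:** 90C15; 44A60; 41A46

## 1. Introduction

In distributionally robust optimization (DRO), a decision is evaluated under the worst distribution of an ambiguity set, which is often described by finitely many moment conditions [1]. When no tractable dual is available, one keeps only the distributions supported on finitely many scenarios. The resulting error is naturally measured by FM metrics, since their test functions have the local Lipschitz growth of two-stage recourse functions [2].

For a single distribution, the best approximation by $N$ atoms is well understood. Zador's theorem gives the exact asymptotic Wasserstein error [3,4]. See [5] for manifolds, [6] for equal weights and [7] for a recent use in scenario generation. These approximations do not preserve moments. Tanaka and Toda [8] showed that a given quadrature rule for a density can be reweighted to match moments without losing its order. Worst-case distortion over moment classes was studied for scalar quantizers in [9,10], where the quantized distribution need not remain in the class.

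Less is known when a whole ambiguity set on $\Xi\subseteq\mathbb R^s$ has to be approximated from within. Liu, Pichler and Xu [11] treated a bounded support under a Slater condition. Their Wasserstein bound is proportional to the mesh size, and so is of order $N^{-1/s}$ on a full-dimensional support. Liu, Yuan and Zhang [12] gave bounds for equality and inequality moment conditions in terms of Hoffman constants. Chen, Hu and Jiang [13] (Section 4.4) passed to FM metrics, unbounded supports and freely located atoms, and stated a convergence theorem without a rate.

The formulation in [13] suggests a question that, as far as we know, has not been posed: *what is the least FM error attainable with $N$ atoms, and which atoms attain it?* Our answer has the following parts.

- For arbitrary Borel moment conditions, we characterize convergence by the largest mass that a member of the set can put on a distant point (Theorem 1). The criterion shows that [13] (Theorem 7) needs an additional hypothesis, and identifies the weakest one.
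- For semialgebraic moment conditions, we prove that convergence alone forces the rate $N^{-1/d}$. We find the exact constant, both for freely located atoms and for a common grid (Theorem 2). The earlier results give upper bounds only, and the constants appear to be new even for the Wasserstein metric on a compact support.
- We identify the limiting density of all asymptotically optimal grids. We also show that, in the worst case over the set, preserving the moment conditions costs nothing to first order (Theorem 3).
- We deduce the exact minimax error of scenario approximations in DRO. For mean-covariance sets and the Wasserstein metric, the optimal grid density is the stereographic image of the uniform distribution on a sphere. In the second order FM metric, these sets cannot be discretized at all.

Section 2 fixes notation and quotes the tools we need. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. The proofs for Section 3 are collected in Appendix A.

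## 2. Prerequisites

Let $\Xi\subseteq\mathbb R^s$ be a Borel set, $\Gamma:\Xi\to\mathbb R^m$ a Borel map and $\mathcal K\subseteq\mathbb R^m$ a convex set. We write $\langle\mu,g\rangle=\int g\,d\mu$, and all norms on $\mathbb R^k$ are Euclidean. The moment ambiguity set is

$$\mathcal P=\{P \text{ a probability measure on }\Xi:\ \Gamma\in L^1(P),\ \langle P,\Gamma\rangle\in\mathcal K\}.$$

We fix $p\ge1$, and assume throughout that $\mathcal P\neq\emptyset$ and that its members have finite $p$th moments. Put

$$w(\xi)=\max\{1,\|\xi\|\}^{p-1},\qquad c_p(\xi,\xi')=\max\{w(\xi),w(\xi')\}\,\|\xi-\xi'\|.$$

**Definition 1.** *Let $\mathcal G$ consist of the functions $g:\Xi\to\mathbb R$ with $|g(\xi)-g(\xi')|\le c_p(\xi,\xi')$. The FM metric of order $p$ is $\zeta_p(P,Q)=\sup_{g\in\mathcal G}\langle P-Q,g\rangle$. For $\mathcal Q\subseteq\mathcal P$, we set*

$$\zeta_p(\mathcal P,\mathcal Q)=\sup_{P\in\mathcal P}\inf_{Q\in\mathcal Q}\zeta_p(P,Q),\qquad \inf\emptyset=+\infty .$$

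**Definition 2.** *Let $\mathcal P_N$ consist of the members of $\mathcal P$ with at most $N$ support points, and $\mathcal P[A]$ of those supported on the finite set $A\subseteq\Xi$. The free error and the grid error are*

$$e_N=\zeta_p(\mathcal P,\mathcal P_N),\qquad E_N=\inf_{\#A\le N}\zeta_p(\mathcal P,\mathcal P[A]).$$

The free error is the quantity considered in [13], while the grid error optimizes the scheme of [11]. Clearly $e_N\le E_N$. We also use

$$\Delta(A):=\sup\{\langle P,g\rangle:P\in\mathcal P,\ g\in\mathcal G,\ g\ge0,\ g|_A=0\}\le\zeta_p(\mathcal P,\mathcal P[A]).\tag{1}$$

**Definition 3.** *The maximal mass function, the effective support and the tail coefficient of $\mathcal P$ are*

$$M(\xi)=\sup_{P\in\mathcal P}P(\{\xi\}),\qquad S=\{\xi:M(\xi)>0\},\qquad \tau=\limsup_{\|\xi\|\to\infty}\|\xi\|^pM(\xi),$$

*where $M=0$ outside $\Xi$.*

For a single moment vector, $M$ and $S$ are classical objects [14]. Two geometric constants will appear:

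$$\alpha_d=\inf_A(\#A)^{1/d}\int_{[0,1]^d}\operatorname{dist}(y,A)\,dy,\qquad \beta_d=\inf_A(\#A)^{1/d}\max_{y\in[0,1]^d}\operatorname{dist}(y,A).\tag{2}$$

The infima run over nonempty finite sets $A\subset\mathbb R^d$. These are the first order quantization coefficient and the covering coefficient [4]. Both are positive, and

$$\alpha_1=\tfrac14,\qquad \beta_1=\tfrac12,\qquad \alpha_2=\big(\tfrac13+\tfrac14\log3\big)\beta_2,\qquad \beta_2=\big(2/\sqrt{27}\big)^{1/2}.$$

**Lemma 1** (Richter's theorem, see [14], Chapter 1)**.** *Given a finite nonnegative measure and $k$ integrable functions, there is a nonnegative combination of at most $k$ Dirac measures that gives these functions the same integrals.*

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities, and a map is semialgebraic if its graph is. Examples include polynomials, positive parts, rational powers of norms, and indicator functions of polyhedra or ellipsoids. Let $\mathcal H^d$ denote the $d$-dimensional Hausdorff measure, and let $\mathcal N(Y,\delta)$ be the least size of a $\delta$-net of $Y$ contained in $Y$.

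**Lemma 2.** *Let $Y\subseteq\mathbb R^k$ be semialgebraic and let $F$ be a semialgebraic map on $Y$.*

*(i) $F(Y)$ is semialgebraic and $\dim F(Y)\le\dim Y$. If $\dim Y<d$, then $\mathcal H^d(Y)=0$.*

*(ii) If $\dim Y=d$, there is a semialgebraic $d$-dimensional $C^2$ submanifold $Y_\circ\subseteq Y$ on which $F$ is $C^2$, with $\dim(Y\setminus Y_\circ)<d$.*

*(iii) A positive semialgebraic function of $t\in(t_0,\infty)$ is asymptotic to $at^q$ as $t\to\infty$, for some $a>0$ and $q\in\mathbb Q$.*

*(iv) If $Y$ is bounded and $\dim Y\le d\le k$, then $\limsup_{\delta\to0}\delta^d\mathcal N(Y,\delta)\le C_{k,d}\,\mathcal H^d(Y)<\infty$.*

**Proof.** For (i)–(iii), see [15]. For (iv), the Yomdin–Gromov lemma [16] shows that $\overline Y$ is a finite union of Lipschitz images of $[0,1]^d$. The $d$-dimensional Minkowski content of such a closed set equals its finite $\mathcal H^d$ measure [17] (Theorem 3.2.39). Moreover, $\mathcal H^d(\overline Y)=\mathcal H^d(Y)$, since $\dim(\overline Y\setminus Y)<d$. A maximal $\delta$-separated subset of $Y$ is a $\delta$-net, and the open $\delta/2$-balls around its points are disjoint. Comparing their total volume with that of the $\delta/2$-neighborhood of $Y$ proves (iv). □

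## 3. Convergence Analyses of Discretized Moment Ambiguity Sets

Let $\mathcal L$ be the span of $1,\Gamma_1,\dots,\Gamma_m$, viewed as functions on $S$, and let $n=\dim\mathcal L$. Our results are expressed through the set

$$\mathcal V=\{V\in\mathcal L:\ V\ge0\text{ on }S,\ \langle P,V\rangle\le1\text{ for all }P\in\mathcal P\}.$$

For a measure $\mu$ on $S$ that integrates $\mathcal L$, let $[\mu]\in\mathcal L^*$ be the functional $V\mapsto\langle\mu,V\rangle$. Put $\mathcal M=\{[P]:P\in\mathcal P\}$, a convex set. The first lemma is a form of moment duality [14,18]. Working on $S$ makes a constraint qualification unnecessary.

**Lemma 3.** *(i) $S=\Gamma^{-1}(\Lambda)$ for an affine subspace $\Lambda\subseteq\mathbb R^m$, and every $P\in\mathcal P$ is concentrated on $S$. The set $\mathcal V$ is convex and compact.*

*(ii) If $\ell\in\mathcal L^*$ and $\max_{V\in\mathcal V}\ell(V)<1$, then $\ell+[\nu]\in\mathcal M$ for some measure $\nu\ge0$ supported on at most $n$ points of $S$.*

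*(iii) If $g:S\to[0,\infty)$ is Borel, $t>0$ and $\langle P,g\rangle\le t$ for all $P\in\mathcal P$, then $g\le tV$ for some $V\in\mathcal V$.*

*(iv) $1/M(\xi)=\max_{V\in\mathcal V}V(\xi)$ for $\xi\in S$.*

By (i), a nonnegative measure $\mu$ on $S$ belongs to $\mathcal P$ exactly when $[\mu]\in\mathcal M$.

Fix a basis $V_1=1,V_2,\dots,V_r\in\mathcal V$ of $\operatorname{span}\mathcal V$, and set $W=V_1+\dots+V_r$. By compactness, there is $c_0\ge1$ such that the coefficients of every $V\in\mathcal V$ in this basis have absolute sum at most $c_0$. Hence

$$W\ge1,\qquad \langle P,W\rangle\le r\ \ (P\in\mathcal P),\qquad V\le c_0W\ \ (V\in\mathcal V).\tag{3}$$

The next lemma plays the role of the Hoffman bounds in [11,12]. It requires approximate matching only of $V_1,\dots,V_r$, and it adds a bounded number of points.

**Lemma 4.** *For every finite $A\subseteq S$ and $\delta\in(0,1]$, there is $A'\subseteq S$ with $\#A'\le n2^n$ and the following property. If $\mu\ge0$ is supported on $A$ and $\max_{i\le r}|\langle\mu-P,V_i\rangle|\le\delta$ for some $P\in\mathcal P$, then some $Q\in\mathcal P[A\cup A']$ satisfies*

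$$\langle|Q-\mu|,W\rangle\le12rc_0\delta.$$

We can now say when discretization is possible.

**Theorem 1** (Criterion for convergence)**.** *For every $N$, we have $E_N\ge e_N\ge\tau/p$. Moreover, the following are equivalent:*

*(a) $\tau=0$;*

*(b) $\|\xi\|^p$ is uniformly integrable over $\mathcal P$;*

*(c) $E_N\to0$;*

*(d) $e_N\to0$.*

**Remark 1.** *Take $\Xi=\mathbb R$, $p=2$, $\Gamma(\xi)=\xi^2$ and $\mathcal K=[-1,1]$. The Dirac measure at $0$ is a Slater point, the moments are bounded, and $\mathcal P$ has finite $\zeta_2$-diameter. Thus the hypotheses of [13] (Theorem 7) hold, and that theorem asserts $e_N\to0$. However, $M(\xi)=\min\{1,\xi^{-2}\}$, so $e_N\ge1/2$ for all $N$. The argument in [13] interchanges the limit in $N$ with the supremum over $\mathcal P$.*

If $\Xi$ and $\Gamma$ are semialgebraic, then so is $S$, by Lemma 3(i). If $\dim S=0$, then $S$ is finite and $E_N=0$ for $N\ge\#S$. If $\tau>0$, Theorem 1 excludes convergence. The following assumption therefore covers every remaining semialgebraic case.

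**Assumption 1.** *$\Xi$ and $\Gamma$ are semialgebraic, $d:=\dim S\ge1$ and $\tau=0$.*

Nothing beyond convexity is required of $\mathcal K$. Define $H$ through the following convex program in at most $m+1$ variables:

$$H^d=\min_{V\in\mathcal V}\int_S\Big(\frac wV\Big)^d\,d\mathcal H^d.\tag{4}$$

**Theorem 2** (Exact asymptotic errors)**.** *Under Assumption 1, we have $0<H<\infty$, and (4) has a minimizer $V_*$ that is unique up to $\mathcal H^d$-null sets. Moreover,*

$$\lim_{N\to\infty}N^{1/d}e_N=\alpha_dH,\qquad \lim_{N\to\infty}N^{1/d}E_N=\lim_{N\to\infty}N^{1/d}\inf_{\#A\le N}\Delta(A)=\beta_dH .$$

**Theorem 3** (Optimal grids and least favorable distributions)**.** *Let Assumption 1 hold.*

*(i) If $\#A_N\le N$ and $N^{1/d}\zeta_p(\mathcal P,\mathcal P[A_N])\to\beta_dH$, then $N^{-1}\sum_{a\in A_N}\delta_a$ converges weakly to the distribution with density $H^{-d}(w/V_*)^d$ with respect to $\mathcal H^d|_S$.*

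*(ii) If $f_P$ denotes the density of the absolutely continuous part of $P$ with respect to $\mathcal H^d|_S$, then*

$$H=\sup_{P\in\mathcal P}\Big(\int_S(wf_P)^{\frac d{d+1}}\,d\mathcal H^d\Big)^{\frac{d+1}d}.$$

**Remark 2.** *The functional in (ii) is the one in Zador's theorem for a single distribution, weighted by $w$. So the requirement that the approximation remain in $\mathcal P$ leaves the worst-case constant unchanged.*

*The price of a common grid is universal: $E_N/e_N\to\beta_d/\alpha_d$. This ratio is $2$ for $d=1$ and about $1.645$ for $d=2$. Let $\omega_d$ be the volume of the unit ball and $\vartheta_d$ the least density of a covering of $\mathbb R^d$ by equal balls. Then $\beta_d^d=\vartheta_d/\omega_d$ and $\alpha_d\ge\frac d{d+1}\omega_d^{-1/d}$ [4], while $\vartheta_d=O(d\log d)$ [19]. At high accuracy, one grid for all of $\mathcal P$ therefore needs only $O(d\log d)$ times as many points as freely located atoms.*

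**Remark 3.** *Smoothness cannot replace semialgebraicity. Let $p=1$, $\Xi=[0,\infty)$ and $k\ge3$. Choose $C^\infty$ maps as follows:*

- *$\chi\ge0$ vanishes on $[0,1]$ and equals $\xi^2$ on $[2,\infty)$;*
- *$v$ takes values in the unit sphere of $\mathbb R^{k+1}$, and $v([2,\infty))$ is dense in it;*
- *$F:\Xi\to\mathbb R^{k+1}$ is supported in $[0,1]$, and $\operatorname{conv}F([0,1])$ contains the ball of radius $2$ about $0$.*

*Define $\mathcal P$ by $\langle P,\chi\rangle\le1$ and $\langle P,F-\chi v\rangle=0$. Second moments are bounded, so $\tau=0$. For $\xi\ge2$, we can put mass $\xi^{-2}$ at $\xi$ and the rest in $[0,1]$ so that $\langle P,F\rangle=v(\xi)$. Hence $\sup_{P\in\mathcal P}\langle P,\theta^\top F\rangle=1$ for each unit vector $\theta$.*

*If $\#A\le N$, some $\theta$ is at distance at least $cN^{-1/k}$ from $v(A)$. Then $\langle Q,\theta^\top F\rangle=\langle Q,\chi\,\theta^\top v\rangle\le1-c'N^{-2/k}$ on $\mathcal P[A]$. Since $F$ is Lipschitz, $E_N\ge c''N^{-2/k}$, although the support is one-dimensional.*

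## 4. Applications

### 4.1. Scenario Approximation of DRO Problems

For a decision set $X$, an objective $G:X\times\Xi\to\mathbb R$ and $\mathcal Q\subseteq\mathcal P$, let

$$\operatorname{val}(\mathcal Q)=\inf_{x\in X}\sup_{P\in\mathcal Q}\langle P,G(x,\cdot)\rangle .$$

Call $(X,G)$ admissible if $G(x,\cdot)\in\mathcal G$ for all $x$ and $\operatorname{val}(\mathcal P)$ is finite. This is the local Lipschitz condition of [13] (Proposition 5), with the constant normalized to one.

**Corollary 1.** *Under Assumption 1,*

$$\lim_{N\to\infty}N^{1/d}\inf_{\#A\le N}\ \sup_{(X,G)\text{ admissible}}\big(\operatorname{val}(\mathcal P)-\operatorname{val}(\mathcal P[A])\big)=\beta_dH.$$

**Proof.** The inner supremum is at most $\zeta_p(\mathcal P,\mathcal P[A])$ by Definition 1. Taking $G(x,\cdot)=g$ with $g$ as in (1) shows that it is at least $\Delta(A)$. Now apply Theorem 2. □

**Remark 4.** *By Lemma 1, the inner suprema over $\mathcal P_N$ and $\mathcal P$ coincide for every $x$ once $N\ge m+2$. Thus the convergence of values and solutions in [13] (Corollary 1) is unaffected by Remark 1. The atoms then depend on $x$ and $G$, however. A grid is fixed in advance, and its error is the one found in Corollary 1 above.*

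### 4.2. Mean-Covariance Ambiguity Sets

Let $\Xi=\mathbb R^s$ and $\Gamma(\xi)=(\xi,\xi\xi^\top)$. Fix $\bar\xi\in\mathbb R^s$ and $\Sigma\succ0$, and write $z=\Sigma^{-1/2}(\xi-\bar\xi)$. Suppose that $\mathcal P$ contains all distributions with mean $\bar\xi$ and covariance $\Sigma$, and that $\langle P,\|z\|^2\rangle\le s$ on $\mathcal P$. This includes the set with exactly known mean and covariance and, after rescaling $\Sigma$, the set of Delage and Ye [1]. Let $\sigma_s$ be the area of the unit sphere in $\mathbb R^{s+1}$.

**Proposition 1.** *If $p=2$, then $e_N\ge\lambda_{\max}(\Sigma)/2$ for every $N$. If $1\le p<2$, then Assumption 1 holds with $d=s$. If $p=1$, then*

$$V_*=\tfrac12\big(1+\|z\|^2/s\big),\qquad H=\sqrt s\;\sigma_s^{1/s}(\det\Sigma)^{1/(2s)} .$$

*In this last case, the optimal grid density in the variable $z/\sqrt s$ is the stereographic image of the uniform distribution on that sphere.*

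**Proof.** If $t<1/(1+\|z\|^2)$, then $I_{s+1}-t(1,z)(1,z)^\top$ is positive definite. It is therefore the moment matrix of a positive multiple of a Gaussian measure. Adding mass $t$ at $z$ gives a distribution with mean zero and identity covariance. Together with Markov's inequality, this yields

$$(1+\|z\|^2)^{-1}\le M(\xi)\le s\|z\|^{-2}.$$

Thus $S=\mathbb R^s$, $\tau=0$ for $p<2$, and $\tau\ge\lambda_{\max}(\Sigma)$ for $p=2$. With Theorem 1, this proves the first two claims.

Let $p=1$ and $U=\frac12(1+\|z\|^2/s)\in\mathcal V$. The probability density $f$ proportional to $U^{-s-1}$ is a Student density with $s+2$ degrees of freedom, mean $\bar\xi$ and covariance $\Sigma$. So it defines a member of $\mathcal P$, and $\int fU=1$. Hölder's inequality gives $\|f\|_{s/(s+1)}\le\|1/V\|_s$ for all $V\in\mathcal V$, with equality for $V=U$. Hence $V_*=U$. The remaining claims follow because $(2/(1+\|y\|^2))^s\,dy$ is the spherical area element in stereographic coordinates. □

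The extremal property of Student densities used here is known from Rényi entropy maximization [20]. On the real line, with known mean and variance $\sigma^2$ and with $p=1$, we obtain

$$e_N\sim\frac{\pi\sigma}{2N},\qquad E_N\sim\frac{\pi\sigma}{N},$$

and optimal grids follow the Cauchy distribution with scale $\sigma$.

### 4.3. An Ambiguity Set without a Slater Point

Let $\Xi=\mathbb R^s$ with $s\ge2$, and impose $\langle P,\xi\xi^\top\rangle=I_s$ and $\langle P,\|\xi\|^4\rangle\le s^2$. These conditions force $\|\xi\|^2=s$ almost surely. By rotation invariance, $S$ is the sphere of radius $\sqrt s$, so $d=s-1$. The uniform distribution on $S$ belongs to $\mathcal P$, and Jensen's inequality gives $V_*=1$. Therefore

$$E_N\sim\beta_{s-1}\,s^{p/2}\,(\sigma_{s-1}/N)^{1/(s-1)} .$$

Here the degeneracy that violates the Slater condition improves the rate.

## 5. Concluding Remarks

We characterized the moment ambiguity sets that can be discretized in an FM metric (Theorem 1). For semialgebraic data, we found the exact asymptotic error of both discretization schemes (Theorem 2) and the density of optimal grids (Theorem 3). The limits depend on the moment conditions only through $d$ and the convex program (4).

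We have not estimated how large $N$ must be for these limits to be accurate. The grid constant also relies on the Euclidean norm, through Lemma A4, and its value for other norms remains open.

## Appendix A

Fix $\xi_0\in S$ and let $\mathcal G_0=\{g\in\mathcal G:g(\xi_0)=0\}$. This class generates the same metric as $\mathcal G$, and its members satisfy $|g(\xi)|\le C(1+\|\xi\|)^p$. The letter $C$ denotes constants that depend only on $\mathcal P$, $p$ and choices fixed once and for all.

**Proof of Lemma 3.** (i) By Lemma 1, $\mathcal P$ has finitely supported members. Choose one, $P_0$, with atoms $\xi_1,\dots,\xi_k$, for which the affine hull $\Lambda$ of the vectors $\Gamma(\xi_i)$ has maximal dimension.

Suppose that $P(\Gamma\notin\Lambda)>0$ for some $P\in\mathcal P$. Lemma 1, applied to $1$, $\Gamma$ and $\mathbf 1_{\{\Gamma\notin\Lambda\}}$, gives a finitely supported $P'\in\mathcal P$ with an atom outside $\Gamma^{-1}(\Lambda)$. Then $(P_0+P')/2$ contradicts maximality. So every $P\in\mathcal P$ is concentrated on $\Gamma^{-1}(\Lambda)$.

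Conversely, let $\Gamma(\xi)=\sum_i\lambda_i\Gamma(\xi_i)$ with $\sum_i\lambda_i=1$. For small $t>0$, the measure $P_0+t(\delta_\xi-\sum_i\lambda_i\delta_{\xi_i})$ belongs to $\mathcal P$ and charges $\xi$. Thus $S=\Gamma^{-1}(\Lambda)$. The same representation shows that the functionals $[\delta_{\xi_i}]$ span $\mathcal L^*$.

Let $\mathcal C$ be the cone of all $[\nu]$ with $\nu\ge0$ finitely supported in $S$. The weights of $P_0$ are positive, so $[P_0]\in\operatorname{int}\mathcal C$. Hence $0$ is interior to the convex set $D=\mathcal M-\mathcal C$. The polar of $D$ is exactly $\mathcal V$, which is therefore convex and compact.

(ii) By the bipolar theorem, $\operatorname{int}D=\{\ell:\max_{V\in\mathcal V}\ell(V)<1\}$. So $\ell\in\mathcal M-\mathcal C$, and Lemma 1 bounds the number of atoms.

(iii) We may assume $t=1$ and $g\not\equiv0$. Let $D'$ be the convex set of all $[\mu]$ with $\mu\ge0$ finitely supported and $\langle\mu,g\rangle>1$. It is disjoint from $D$, since otherwise some $\mu+\nu\in\mathcal P$ would have $\langle\mu+\nu,g\rangle>1$. As $0\in\operatorname{int}D$, separation gives $V\in\mathcal L$ that is at most $1$ on $D$ and at least $1$ on $D'$. Thus $V\in\mathcal V$, and $aV(\xi)\ge1$ whenever $ag(\xi)>1$. It follows that $V\ge g$.

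(iv) We have $P(\{\xi\})V(\xi)\le1$ for $P\in\mathcal P$ and $V\in\mathcal V$. Conversely, if $t\max_{V\in\mathcal V}V(\xi)<1$, then (ii) gives $t\delta_\xi+\nu\in\mathcal P$. □

**Proof of Lemma 4.** Extend $V_1,\dots,V_r$ to a basis $V_1,\dots,V_n$ of $\mathcal L$. The vectors $(\langle P,V_i\rangle)_{i\le r}$, $P\in\mathcal P$, lie in $[0,1]^r$. Choose a finite set $\mathcal F\subseteq\mathcal P$ whose vectors form a $\delta$-net of them in the maximum norm.

Let $\mu$ be as in the statement. Its mass is at most $2$, because $V_1=1$. So, for some $P'\in\mathcal F$, the functional $\ell=[\mu]-[P']$ lies in the box

$$|\ell(V_i)|\le2\delta\ \ (i\le r),\qquad |\ell(V_i)|\le b\ \ (i>r),$$

where $b$ depends only on $A$ and $\mathcal F$.

Put $t=3c_0\delta$. Each vertex $\ell_k$ of the box satisfies $\max_{V\in\mathcal V}\ell_k(V)/t\le2/3$. Lemma 3(ii) gives $\nu_k$ with at most $n$ atoms and $\ell_k/t+[\nu_k]\in\mathcal M$. Let $A'$ collect the atoms of all $\nu_k$. A convex combination $\nu$ of the $\nu_k$ then satisfies $\ell/t+[\nu]\in\mathcal M$. For $Q=(\mu+t\nu)/(1+t)$ we get

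$$[Q]=\frac{[P']+t(\ell/t+[\nu])}{1+t}\in\mathcal M,$$

so $Q\in\mathcal P[A\cup A']$. Finally, $|Q-\mu|\le t(\mu+\nu)$, $\langle\mu,W\rangle\le2r$, and $\langle\nu,W\rangle\le r+2r\delta/t\le2r$. □

**Lemma A1.** *A locally Lipschitz function on $\mathbb R^s$ whose local slope is everywhere at most $w$ restricts to a member of $\mathcal G$. In particular, for finite $A$ and $\delta>0$,*

$$g_{A,\delta}=\frac{w\,\min\{\operatorname{dist}(\cdot,A),\delta\}}{1+p\delta}\in\mathcal G .$$

**Proof.** Integrate along a segment, on which $w$ is largest at an endpoint. For the second claim, note that the local slope of $w$ is at most $(p-1)w$. □

**Proof of Theorem 1.** We start with the lower bound. Let $0<\tau'<\tau$, $\epsilon\in(0,1)$ and $L>N$. Put $\Phi(t)=\int_0^t\max\{1,y\}^{p-1}dy\ge t^p/p$. For $k\le L$, choose $\xi_k$ and $P^k\in\mathcal P$ with $P^k(\{\xi_k\})\|\xi_k\|^p\ge\tau'$. Choose them so that, with $\Phi_k=\Phi(\|\xi_k\|)$, the intervals $(\epsilon\Phi_k,2\Phi_k)$ are disjoint. Let $P=L^{-1}\sum_kP^k\in\mathcal P$.

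Given $Q\in\mathcal P_N$, let $g(\xi)$ be the distance from $\Phi(\|\xi\|)$ to the set $\{\Phi(\|a\|):a\in\operatorname{supp}Q\}$. Then $g\in\mathcal G$ by Lemma A1, and $\langle Q,g\rangle=0$. At least $L-N$ of the intervals miss this set, and for these $g(\xi_k)\ge(1-\epsilon)\Phi_k$. Hence

$$\zeta_p(P,Q)\ge(1-N/L)(1-\epsilon)\tau'/p.$$

This proves $e_N\ge\tau/p$, and with it (d)⇒(a). The implication (c)⇒(d) is trivial.

(a)⇒(b). By Lemma 3(iv) and (3), $\|\xi\|^p\le c_0\|\xi\|^pM(\xi)W(\xi)$ on $S$. Now use $\langle P,W\rangle\le r$.

(b)⇒(c). Given $\epsilon>0$, choose $R$ with $\int_{\|\xi\|>R}|g|\,dP\le\epsilon$ for all $g\in\mathcal G_0$ and $P\in\mathcal P$. Split $\{\xi\in S:\|\xi\|\le R\}$ into finitely many Borel sets $S_j$ with $c_p\le\epsilon$ on $S_j\times S_j$. For $P,Q\in\mathcal P$,

$$\zeta_p(P,Q)\le4\epsilon+C(1+R)^p\sum_j|P(S_j)-Q(S_j)|.$$

The set of vectors $(P(S_j))_j$ has arbitrarily fine finite nets. By Lemma 1, each net point is realized by a finitely supported member of $\mathcal P$. For a fine enough net, the union $A$ of these supports satisfies $\zeta_p(\mathcal P,\mathcal P[A])\le5\epsilon$. □

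From now on, Assumption 1 is in force, and $S_\circ$ is the manifold given by Lemma 2(ii) for $S$ and $\Gamma$. Every member of $\mathcal L$ is $C^2$ on $S_\circ$. The next lemma maps $S$ onto a bounded set, which lets us treat the tails and the singularities together.

**Lemma A2.** *We have $|g|\le CW$ on $S$ for all $g\in\mathcal G_0$, and $\int_S(w/W)^d\,d\mathcal H^d<\infty$. Moreover, there is a bounded injective semialgebraic map $\Psi$ on $S$, of class $C^2$ on $S_\circ$, such that*

$$\Big|\frac{g(\xi)}{W(\xi)}-\frac{g(a)}{W(a)}\Big|\le C\|\Psi(\xi)-\Psi(a)\|\tag{A1}$$

*for all $\xi,a\in S$ and $g\in\mathcal G_0\cup\{V_1,\dots,V_r\}$.*

**Proof.** Suppose that $S$ is unbounded. The function $t\mapsto\inf\{W(\xi):\xi\in S,\|\xi\|\ge t\}$ is semialgebraic. Its ratio to $t^p$ tends to infinity, because $c_0W\ge1/M$ and $\tau=0$. By Lemma 2(iii), there is a rational $q>p$ such that

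$$1+\|\xi\|\le Cu(\xi)\quad\text{on }S,\qquad\text{where } u:=W^{1/q}\ge1 .$$

If $S$ is bounded, any rational $q>p$ has this property. In both cases $|g|\le Cu^p\le CW$ for $g\in\mathcal G_0$.

Fix a rational $\eta\in(0,q-p]$ and define

$$\Psi(\xi)=\Big(\frac{V_1(\xi)}{W(\xi)},\dots,\frac{V_r(\xi)}{W(\xi)},\ u(\xi)^{-\eta},\ u(\xi)^{-1-\eta}\xi\Big).$$

This map is bounded, injective, semialgebraic and $C^2$ on $S_\circ$. Inequality (A1) is immediate for $g=V_i$.

Now let $g\in\mathcal G_0$. By symmetry, assume that $\theta=u(a)/u(\xi)\le1$, and write $\kappa=\|\Psi(\xi)-\Psi(a)\|$. For $k\ge\eta$, Bernoulli's inequality gives

$$u(a)^{-\eta}(1-\theta^k)\le\frac k\eta\,u(a)^{-\eta}(1-\theta^\eta)\le\frac k\eta\,\kappa .$$

Consequently,

$$u(\xi)^{-1-\eta}\|\xi-a\|\le\kappa+\|a\|\,u(a)^{-1-\eta}(1-\theta^{1+\eta})\le C\kappa.\tag{A2}$$

The left-hand side of (A1) is at most

$$\frac{|g(\xi)-g(a)|}{W(\xi)}+\frac{|g(a)|}{W(a)}(1-\theta^q)\le Cu(\xi)^{p-1-q}\|\xi-a\|+Cu(a)^{p-q}(1-\theta^q)\le C\kappa .$$

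Finally, (A2) shows that the differential of $\Psi$ on $S_\circ$ multiplies the length of every tangent vector by at least $u^{-1-\eta}/C$. Since $w/W\le Cu^{-1-\eta}$, the area formula and Lemma 2(iv) give $\int_S(w/W)^d\,d\mathcal H^d\le C\mathcal H^d(\Psi(S))<\infty$. □

An *$\epsilon$-patch* is a set $B=\phi(I)$ of the following kind. The set $I$ is a closed cube in a $d$-dimensional affine plane, with orthogonal projection $\pi$ onto that plane. The map $\phi$ sends a neighborhood of $I$ in the plane into $S_\circ$. It is semialgebraic, $C^2$ and $(1+\epsilon)$-Lipschitz, and $\pi\circ\phi$ is the identity. In particular, its Jacobian lies between $1$ and $(1+\epsilon)^d$. We identify the plane with $\mathbb R^d$ and write $|I|$ for the volume of $I$.

**Lemma A3.** *Let $U$ be open in $S_\circ$, let $\rho:U\to(0,\infty)$ be continuous, and let $\epsilon>0$. Then $U$ is, up to an $\mathcal H^d$-null set, a countable union of disjoint $\epsilon$-patches $B_j=\phi_j(I_j)\subseteq U$ such that $\rho_j:=\min_{B_j}\rho$ satisfies*

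$$\max_{B_j}\rho\le(1+\epsilon)\rho_j,\qquad a_j:=\rho_j^d|I_j|\le\epsilon .$$

*Consequently,*

$$(1+\epsilon)^{-2d}\int_U\rho^d\,d\mathcal H^d\le\sum_ja_j\le\int_U\rho^d\,d\mathcal H^d.\tag{A3}$$

**Proof.** Near each of its points, $U$ is a semialgebraic $C^2$ graph of arbitrarily small slope over the tangent plane. Cover $U$ by countably many such graphs over open balls, each extending beyond the closed ball, on which $\rho$ varies by a factor of at most $1+\epsilon$. Remove from each graph the closures of the preceding ones. This leaves disjoint open sets that cover almost all of $U$. By Vitali's theorem, almost all of the projection of each is filled by disjoint closed cubes, which may be taken as small as we wish. The Jacobian bounds give (A3). □

The next lemma provides rounding rules that preserve the mean at no extra cost. The first rule is the Delaunay splitting used in dual quantization [21]. The second is dithering [22].

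**Lemma A4.** *Let $\epsilon>0$ and $\gamma\in\{\alpha_d,\beta_d\}$. There is a periodic set $Z\subset\mathbb R^d$ of density at most one, and a Borel rule assigning to each $y\in\mathbb R^d$ a random point $Y$, such that*

$$\mathbb EY=y,\qquad \mathbb E\|Y-y\|\le\gamma+\epsilon,\qquad \|Y-y\|\le C_Z .$$

*In the case $\gamma=\beta_d$, the point $Y$ lies in $Z$. In the case $\gamma=\alpha_d$, it is the point nearest to $y$ in a random isometric copy $Z^\omega$ of $Z$ that does not depend on $y$.*

**Proof.** Take $A$ within $\epsilon$ of the relevant infimum in (2), and put $Z=(\#A)^{1/d}(A+\mathbb Z^d)$.

For $\gamma=\beta_d$, the covering radius $b$ of $Z$ is at most $\beta_d+\epsilon$. The function

$$v\mapsto\operatorname{dist}(v,Z)^2-\|v-y\|^2=\min_{z\in Z}\big(\|z\|^2-\|y\|^2-2v^\top(z-y)\big)$$

tends to $-\infty$ at infinity, so it has a maximizer $v$. Then $y$ lies in the convex hull of the points of $Z$ nearest to $v$, for otherwise a separating direction would increase the function. Hence $y$ lies in a simplex with vertices in $Z$ that is contained in a ball of radius $b$. Take the first such simplex in a fixed enumeration, and give $Y$ the barycentric weights of $y$. Then $\mathbb EY=y$ and $\|Y-y\|\le2b$. Since the mean minimizes the mean squared distance, $\mathbb E\|Y-y\|^2\le b^2$.

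For $\gamma=\alpha_d$, let $Z^\omega=\pm(Z+t)$, with $t$ uniform on the period cube and an independent fair sign. The law of $Z^\omega-y$ is symmetric and does not depend on $y$, and ties have probability zero. So $Y-y$ is bounded and symmetric. Its mean length is the average of $\operatorname{dist}(\cdot,Z)$ over the period cube, which is at most $\alpha_d+\epsilon$. □

**Proof of Theorem 2.**

*Step 1: the convex program.* Since $W/r\in\mathcal V$, Lemma A2 gives $H<\infty$. The bound $V\le c_0W$ gives $H>0$. A minimizer exists by compactness and Fatou's lemma. It is unique almost everywhere because $t\mapsto t^{-d}$ is strictly convex.

The set $U_*=\{\xi\in S_\circ:V_*(\xi)>0\}$ is open in $S_\circ$ and has full measure in $S$. On it, put

$$\rho_*=w/V_*,\qquad f_*=H^{-d}w^dV_*^{-d-1}.$$

For $V\in\mathcal V$ and $t>0$, the function $(V_*+tV)/(1+t)$ belongs to $\mathcal V$. Therefore

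$$\int_{U_*}w^d\,\frac{V_*^{-d}-(V_*+tV)^{-d}}t\,d\mathcal H^d\le H^d\,\frac{1-(1+t)^{-d}}t .$$

Letting $t\downarrow0$ and using Fatou's lemma, we obtain

$$\int_{U_*}f_*V\,d\mathcal H^d\le1\qquad(V\in\mathcal V).\tag{A4}$$

*Step 2: the upper bounds.* We treat the grid case $\gamma=\beta_d$ and the free case $\gamma=\alpha_d$ together. Fix $\epsilon\in(0,1)$, and let $h>0$ be a mesh parameter tending to zero. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$, but are uniform in $P\in\mathcal P$. The constants $C$ do not depend on $\epsilon$.

Apply Lemma A3 to $U_*$ and $\rho_*$. The sets $T_J=S\setminus\bigcup_{j\le J}B_j$ are semialgebraic and decreasing. Their intersection is the union of $S\setminus S_\circ$ and a null subset of $S_\circ$. Its image under $\Psi$ is null, by Lemma 2(i) and the smoothness of $\Psi$ on $S_\circ$. Since $\Psi$ is injective and $\mathcal H^d(\Psi(S))<\infty$, it follows that $\mathcal H^d(\Psi(T_J))\to0$. By Lemma 2(iv), we can fix $J$ such that $T=T_J$ satisfies

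$$\mathcal N(\Psi(T),\epsilon h)\le\epsilon h^{-d}\quad\text{for small }h .$$

Let $P\in\mathcal P$. We approximate it separately on $T$ and on the patches.

*(a) The remainder.* Choose a Borel map $a:T\to T$, independent of $P$, that takes at most $\epsilon h^{-d}$ values and satisfies $\|\Psi(a(\xi))-\Psi(\xi)\|\le\epsilon h$. We move the mass along this map and rescale it:

$$\mu_T=\int_T\frac{W(\xi)}{W(a(\xi))}\,\delta_{a(\xi)}\,P(d\xi).$$

By (A1) and (3),

$$|\langle\mu_T-P|_T,g\rangle|\le C\epsilon h\qquad\big(g\in\mathcal G_0\cup\{V_1,\dots,V_r\}\big).\tag{A5}$$

*(b) The patches.* For $\xi=\phi_j(y)\in B_j$ with $j\le J$, round $y$ to $Y$ by Lemma A4, with $Z$ scaled by $h/\rho_j$. For small $h$, the point $\xi'=\phi_j(Y)\in S$ is well defined. We have $w(\xi')=w(\xi)+O(h)$ and $w(\xi)/\rho_j\le(1+\epsilon)V_*(\xi)$. Hence

$$\mathbb E\,c_p(\xi,\xi')\le(1+\epsilon)^2(\gamma+\epsilon)\,hV_*(\xi)+O(h^2).$$

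Since $V_i\circ\phi_j$ is $C^2$ and $\mathbb EY=y$, Taylor's formula gives $\mathbb EV_i(\xi')=V_i(\xi)+O(h^2)$.

The number of points of the scaled set that can be reached from $I_j$ is at most $n_j=(a_j+o(1))h^{-d}$. This bound is uniform over all isometric copies of that set.

In the grid case, let $\mu_B$ be the image of $P|_{S\setminus T}$ under the kernel $\xi\mapsto\xi'$. It is supported on a set of at most $\sum_{j\le J}n_j$ points that does not depend on $P$. Since $\langle P,V_*\rangle\le1$, we obtain, for small $h$,

$$|\langle\mu_B-P|_{S\setminus T},g\rangle|\le(\gamma+C\epsilon)h\ \ (g\in\mathcal G_0),\qquad |\langle\mu_B-P|_{S\setminus T},V_i\rangle|\le\epsilon h\ \ (i\le r).\tag{A6}$$

In the free case, we remove the randomness by an argument of Shapley–Folkman type. Let $\mu_{j,\omega}$ be the image of $P|_{B_j}$ under $\xi\mapsto\xi'$ for fixed $\omega$, and let $c_{j,\omega}=\int_{B_j}c_p(\xi,\xi')P(d\xi)$. Apply Lemma 1 to the product of the counting measure on $\{1,\dots,J\}$ and the law of $\omega$. Use the following $J+r+1$ functions of $(j,\omega)$: the indicators of the $J$ values of $j$, the cost $c_{j,\omega}$, and the moments $\langle\mu_{j,\omega},V_i\rangle$.

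We obtain at most $J+r+1$ positive weights $\lambda_{j,\omega}$. They sum to one for each $j$, and they reproduce the total expected cost and moments. Thus $\mu_B=\sum\lambda_{j,\omega}\mu_{j,\omega}$ satisfies (A6). Each $j$ receives at least one weight, so $\mu_B$ has at most $\sum_{j\le J}n_j+(r+1)\max_{j\le J}n_j$ atoms.

*(c) Feasibility.* By (A5) and (A6), Lemma 4 applies to $\mu=\mu_T+\mu_B$ with $\delta=C\epsilon h$. Since $|g|\le CW$ for $g\in\mathcal G_0$, it yields $Q\in\mathcal P$ with

$$\zeta_p(P,Q)\le(\gamma+C\epsilon)h .$$

By (A3) and $a_j\le\epsilon$, the total number of points used is at most $(H^d+C\epsilon)h^{-d}$ for small $h$. In the grid case, all these points, including those added by Lemma 4, are independent of $P$. Choose $h$ so that this bound equals $N$. Letting $N\to\infty$ and then $\epsilon\downarrow0$ gives

$$\limsup_NN^{1/d}e_N\le\alpha_dH,\qquad\limsup_NN^{1/d}E_N\le\beta_dH .$$

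*Step 3: the lower bound for free atoms.* Take the patches of Lemma A3 for $U_*$ and $\rho_*$, and fix any $J$. Let $\mu$ have density $(1-\epsilon)f_*$ on the compact set $\bigcup_{j\le J}B_j$. By (A4) and Lemma 3(ii), there is $P\in\mathcal P$ with $P\ge\mu$.

Choose $\delta\in(0,\epsilon)$ such that $B_1,\dots,B_J$ are more than $2\delta$ apart. Fix a $\delta$-net of $I_j$ with $k_j$ points. Given $Q\in\mathcal P_N$ with support $A$, let $N_j$ be the number of points of $A$ within distance $\delta$ of $B_j$. Then $\sum_jN_j\le N$.

Project these $N_j$ points onto the plane of $I_j$ and add the net. The resulting set $A^j$ satisfies

$$\min\{\operatorname{dist}(\phi_j(y),A),\delta\}\ge\operatorname{dist}(y,A^j)\qquad(y\in I_j).$$

Now use Lemma A1, the identity $wf_*=H^{-d}\rho_*^{d+1}$, definition (2) and Hölder's inequality:

$$\begin{aligned}\zeta_p(P,Q)\ge\langle\mu,g_{A,\delta}\rangle&\ge\frac{1-\epsilon}{1+p\epsilon}\,\frac{\alpha_d}{H^d}\sum_{j\le J}a_j^{1+1/d}(N_j+k_j)^{-1/d}\\&\ge\frac{1-\epsilon}{1+p\epsilon}\,\frac{\alpha_d}{H^d}\Big(\sum_{j\le J}a_j\Big)^{1+1/d}\Big(N+\sum_{j\le J}k_j\Big)^{-1/d}.\end{aligned}$$

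Let $N\to\infty$, then $J\to\infty$, and then $\epsilon\downarrow0$. By (A3), $\liminf_NN^{1/d}e_N\ge\alpha_dH$.

*Step 4: the lower bound for grids.* Let $\#A_N\le N$ and $\Delta_N=\Delta(A_N)$. We have $\Delta_N>0$, because $S$ is infinite and each of its points is an atom of some member of $\mathcal P$. Consider any subsequence along which $N^{1/d}\Delta_N$ has a finite limit, and put $t_N=\sqrt{\Delta_N}\to0$. Lemma 3(iii), applied to $g_{A_N,t_N}$, gives $V^{(N)}\in\mathcal V$ with

$$w\min\{\operatorname{dist}(\cdot,A_N),t_N\}\le(1+pt_N)\Delta_NV^{(N)}\quad\text{on }S.$$

Pass to a further subsequence along which $V^{(N)}\to V\in\mathcal V$. The convergence is uniform on compact subsets of $S_\circ$.

Let $O\subseteq\mathbb R^s$ be open. Apply Lemma A3 to $S_\circ\cap O$ and $\rho=w/(V+\epsilon)$, and fix $J$. For large $N$ and all $j\le J$, we have $(1+pt_N)V^{(N)}\le V+\epsilon$ on $B_j$, and $\Delta_N/\rho_j<t_N$. Hence

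$$\operatorname{dist}(\xi,A_N)\le\Delta_N/\rho_j\qquad(\xi\in B_j).$$

So the points of $A_N$ within distance $\Delta_N/\rho_j$ of $B_j$ project to a set that covers $I_j$ with this radius. By (2), there are at least $\beta_d^da_j/\Delta_N^d$ of them. For large $N$, these $J$ groups of points are disjoint and lie in $O$. Sum over $j$, and let $J\to\infty$ and $\epsilon\downarrow0$. By (A3) and monotone convergence, along the subsequence,

$$\liminf_N\Delta_N^d\,\#(A_N\cap O)\ge\beta_d^d\int_{S\cap O}\Big(\frac wV\Big)^d\,d\mathcal H^d.\tag{A7}$$

Taking $O=\mathbb R^s$ shows that the limit of $N^{1/d}\Delta_N$ is at least $\beta_dH$. Together with (1) and Steps 2 and 3, this proves the theorem. □

**Proof of Theorem 3.** (i) By (1) and Theorem 2, $N^{1/d}\Delta(A_N)\to\beta_dH$. By (A7), every subsequence has a further subsequence and a $V\in\mathcal V$ such that

$$\liminf_N\frac{\#(A_N\cap O)}N\ge H^{-d}\int_{S\cap O}\Big(\frac wV\Big)^d\,d\mathcal H^d$$

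for all open $O$. The choice $O=\mathbb R^s$ shows that $V$ minimizes (4) and that $\#A_N/N\to1$. Hence $V=V_*$ almost everywhere, and the portmanteau theorem gives the claim.

(ii) For $P\in\mathcal P$, Hölder's inequality gives

$$\int_S(wf_P)^{\frac d{d+1}}\,d\mathcal H^d\le\langle P,V_*\rangle^{\frac d{d+1}}\Big(\int_S\rho_*^d\,d\mathcal H^d\Big)^{\frac1{d+1}}\le H^{\frac d{d+1}} .$$

Conversely, the distribution built in Step 3 has $f_P\ge(1-\epsilon)f_*$ on $\bigcup_{j\le J}B_j$, and $\int_S(wf_*)^{d/(d+1)}\,d\mathcal H^d=H^{d/(d+1)}$. Letting $J\to\infty$ and $\epsilon\downarrow0$ gives the reverse inequality. □
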